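# A short proof of the selection consistency of pseudo-likelihood-based BIC in survey data

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Chen and Mantel (2013) select variables in survey data by applying a survey-weighted BIC to the models produced by a penalized pseudo-likelihood. Their consistency result has two parts: the penalized pseudo-likelihood has a sparse local maximizer near the true coefficient, and BIC prefers the true model to its competitors. We give a short, self-contained proof of both parts for canonical generalized linear models of fixed dimension. The proof maximizes once over a thin slab and compares the maximizer with two points. It uses no third derivatives, uniform law of large numbers, optimality conditions or asymptotics of submodel estimators. The original regularity conditions are in a supplement that we could not consult, so we state our own. The Fisher information is locally bounded and nonsingular. Weighted means are consistent for bounded variables and root-$n$ consistent for the score. The penalty is steep at the origin and nearly flat at the nonzero coefficients. These conditions cover the SCAD and $L_\gamma$ penalties, $0<\gamma<1$, over the whole ranges of tuning parameters given in the original paper.

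**Key Words:** BIC; Concavity; Joint randomization; Penalized likelihood; Sampling weights; Selection consistency.

## 1 Introduction

A survey often records many more covariates than a useful regression model can hold. Choosing among them is complicated by the design, since the sampled units are dependent and their inclusion probabilities may be related to the response. A theory of variable selection for surveys should therefore ask little of the design, ideally only that it estimate a few population means well.

Xu, Chen and Mantel (2013) proposed the PPL-BIC procedure for this problem. A penalized pseudo-likelihood (PPL) generates candidate models, and a weighted version of the criterion of Schwarz (1978) chooses among them. Their Theorems 1 and 2 together state that the procedure is consistent under joint model and design randomization. Related work includes the design-based criteria of Lumley and Scott (2015), the longitudinal method of Dumitrescu, Qian and Rao (2021), and the selection of imputation models by An, Dagdoug and Haziza (2026).

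There are two standard ways to obtain a sparse local maximizer. Fan and Li (2001) and Fan and Peng (2004) expand the penalized likelihood on a sphere, controlling the remainder by third derivatives. They then expand the score to determine the signs of the partial derivatives throughout a ball. This step needs the penalty to be steep on the scale of the estimation error, which fails for the $L_\gamma$ penalty with a small tuning parameter. Fan and Lv (2011) maximize within the true model and then verify a separately proved set of sufficient conditions for a local maximum. Both routes control the Hessian uniformly over a neighbourhood, and in a survey this must be done under the design.

We shorten the argument in two places. First, we maximize over a slab that is very thin in the directions of the zero coefficients. Comparing the maximizer with the true coefficient gives the rate, and comparing it with its own projection gives sparsity. These two facts put it in the interior of the slab, so local maximality needs no further verification. Second, we never approximate the Hessian. We bound the curvature and the increments of the score, unit by unit, by variables that do not involve the parameter. The only probabilistic tools then needed are the inequalities of Markov and Chebyshev. The curvature bound also settles BIC for all $2^p$ models at once.

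Several ingredients are borrowed. Comparison with the projection appears in Fan and Li (2001) and, on a sufficiently small neighbourhood, in Fan and Lv (2011). Extending a local bound by concavity is classical (see Hjort and Pollard 1993). Our deduction of BIC consistency from such a bound follows Chen and Chen (2012) and Foygel and Drton (2011). Bounding curvature from below by truncation is familiar from work on restricted strong convexity (*e.g.*, Negahban, Ravikumar, Wainwright and Yu 2012). Our contribution is the single maximization over the slab, together with a reduction of the sampling problem to a few weighted means.

The original conditions and proofs are in an unpublished supplement (Xu and Chen 2012), which we have not been able to consult. We prove the published conclusions, with the published rate, under the conditions listed in Section 4. We cannot certify that this list is implied by the one in the supplement, and our comparison of proofs refers to the literature above. We do show that the conditions cover the penalties for which the original paper asserts consistency, and that neither of our two penalty conditions can be omitted.

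Sections 2 and 3 describe the framework and the procedure. Section 4 states the conditions and theorems, Section 5 examines the conditions, and Section 6 concludes. The complete proof is in the Appendix and does not depend on Section 5.

## 2 Joint randomization and the super-population model

The finite population $\mathcal D=\{1,\dots,N\}$ carries independent copies $(y_i,x_i)$ of a pair $(Y,X)$, where $X\in\mathbb R^p$ and $p$ is fixed. Given $X$, the response has the density

$$f(y;\theta)=c(y)\exp\{\theta y-b(\theta)\},\qquad \theta=X^T\beta_0, \tag{2.1}$$

from a nondegenerate natural exponential family. We put $b=+\infty$ outside the natural parameter space. Then $b$ is convex on $\mathbb R$, and it is smooth with $b''>0$ on the interior $\Theta$ of that space.

The nonzero coordinates of $\beta_0$ are indexed by $s_0=\{1,\dots,q\}$. We split a vector $h\in\mathbb R^p$ as $(h^{(1)},h^{(2)})$, where $h^{(1)}$ holds the first $q$ coordinates. We write $|h|=\sum_j|h_j|$, so the Euclidean norm satisfies $\|h\|\le |h|$.

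A sample $d\subset\mathcal D$ of size $n$ is drawn with inclusion probabilities $\pi_i>0$. These are conditional on the finite population and may depend on the responses. Limits are taken along a sequence of populations and designs with $n\to\infty$ and $n\le N$. The symbols $P$, $E$, $O_p$ and $o_p$ refer to the model and the design jointly.

For a variable $z=z(Y,X)$, the weights $w_i=n/(N\pi_i)$ give the Horvitz-Thompson mean

$$\mathbb P_n z=\frac1n\sum_{i\in d}w_i z_i .$$

Conditioning on the population shows that

$$E(\mathbb P_n z)=Ez\qquad\text{for every } z\ge0. \tag{2.2}$$

## 3 Selection by pseudo-likelihood and BIC

### 3.1 The weighted criterion

The pseudo-log-likelihood

$$l_n(\beta)=\sum_{i\in d}w_i\log f(y_i;x_i^T\beta)$$

is a concave function from $\mathbb R^p$ to $[-\infty,\infty)$. A model $s\subseteq\{1,\dots,p\}$ with $\tau(s)$ elements receives the score

$$\mathrm{BIC}_n(s)=-2\sup\{l_n(\beta):\beta_j=0\text{ for }j\notin s\}+\tau(s)\log n. \tag{3.1}$$

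This is the criterion of Xu, Chen and Mantel, written with a supremum so that the maximum need not be attained.

### 3.2 Candidate models from the penalized pseudo-likelihood

For $\lambda>0$, let $\phi_\lambda:[0,\infty)\to[0,\infty)$ be a lower semicontinuous penalty with $\phi_\lambda(0)=0$, and put

$$Q_n(\beta)=l_n(\beta)-n\sum_{j=1}^p\phi_\lambda(|\beta_j|). \tag{3.2}$$

For each $\lambda$ in a set $\Omega$, a local maximizer $\hat\beta_\lambda$ of $Q_n$ supplies its support $s_\lambda$ as a candidate. PPL-BIC returns a candidate $s^*$ with the smallest value of (3.1).

## 4 Selection consistency of PPL-BIC

We begin with one condition on the model and one on the design.

**C1.** For some $\delta>0$, almost surely $X^T\beta\in\Theta$ for all $|\beta-\beta_0|\le\delta$. The information matrix $I(\beta)=E\{b''(X^T\beta)XX^T\}$ is bounded on this ball, and $I(\beta_0)$ is nonsingular.

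**C2.** The sampling error $\mathbb P_nz-N^{-1}\sum_{i=1}^N z_i$ is $o_p(1)$ for each fixed bounded variable $z$. It is $O_p(n^{-1/2})$ when $z$ is a coordinate of the score $\{Y-b'(X^T\beta_0)\}X$.

Now let $\lambda=\lambda_n$ be a nonrandom sequence, and suppose that $\phi_\lambda$ is differentiable at $|\beta_{0j}|$ for $j\in s_0$. Define

$$\varphi_\lambda=\max_{j\in s_0}\big|\phi_\lambda'(|\beta_{0j}|)\big|,\qquad \alpha_n=n^{-1/2}+\varphi_\lambda,$$

with $\varphi_\lambda=0$ if $s_0$ is empty. The outer absolute value is redundant for a nondecreasing penalty. The next two conditions are needed only for large $n$.

**C3.** There are a constant $A\ge0$ and sequences $\kappa_n\ge 0$ and $\delta_n>0$, with $\kappa_n\to0$ and $\delta_n/\alpha_n\to\infty$, such that

$$\phi_\lambda(|\beta_{0j}|)-\phi_\lambda(|\beta_{0j}+t|)\le A\alpha_n|t|+\kappa_nt^2\qquad(j\in s_0,\ |t|\le\delta_n).$$

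**C4.** There are sequences $\sigma_n>0$ and $\rho_n>0$, with $\sigma_n/\alpha_n\to\infty$, such that

$$\phi_\lambda(t)\ge\sigma_nt\qquad(0\le t\le\rho_n).$$

The width $\rho_n$ may tend to zero arbitrarily fast. It will be the thickness of the slab.

The first theorem gives the conclusion of Theorem 1 of Xu, Chen and Mantel (2013).

**Theorem 1** *Suppose that C1-C4 hold and $\varphi_\lambda\to0$. Then there is an estimator $\hat\beta_\lambda$ that is a local maximizer of (3.2) with probability tending to one and satisfies*

$$\|\hat\beta_\lambda-\beta_0\|=O_p(n^{-1/2}+\varphi_\lambda),\qquad P\{\hat\beta_\lambda^{(2)}=0\}\to1 .$$

Since $\alpha_n\to0$, the first $q$ coordinates of $\hat\beta_\lambda$ are nonzero with probability tending to one. Hence $P(s_\lambda=s_0)\to1$.

It remains to compare $s_0$ with the other candidates. Let $\Omega_+=\{\lambda\in\Omega:s_\lambda\supsetneq s_0\}$ and $\Omega_-=\{\lambda\in\Omega:s_\lambda\not\supseteq s_0\}$. A minimum over the empty set is $+\infty$.

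**Theorem 2** *Suppose that C1 and C2 hold. Then*

$$P\Big\{\min_{s\ne s_0}\mathrm{BIC}_n(s)\le \mathrm{BIC}_n(s_0)\Big\}\to0,$$

*where $s$ ranges over all subsets of $\{1,\dots,p\}$. In particular, however the candidates are generated,*

$$P\Big\{\min_{\lambda\in\Omega_+\cup\Omega_-}\mathrm{BIC}_n(s_\lambda)\le \mathrm{BIC}_n(s_0)\Big\}\to0 .$$

The last display is the conclusion of their Theorem 2. Together, the theorems give $P(s^*=s_0)\to1$, provided that $\Omega$ contains a value $\lambda_n$ as in Theorem 1 and the local maximizer of that theorem is used there.

## 5 Examples

### 5.1 Sampling designs

Let $\pi_{ik}$ denote the joint inclusion probabilities, with $\pi_{ii}=\pi_i$. Suppose that, for a constant $C$,

$$\max_i\sum_{k=1}^N\frac{|\pi_{ik}-\pi_i\pi_k|}{\pi_i\pi_k}\le C\,\frac Nn. \tag{5.1}$$

Since $|z_iz_k|\le(z_i^2+z_k^2)/2$, the design variance of $\mathbb P_nz$ satisfies

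$$\frac1{N^2}\sum_{i,k}\frac{\pi_{ik}-\pi_i\pi_k}{\pi_i\pi_k}z_iz_k\le\frac{C}{nN}\sum_{i=1}^Nz_i^2 .$$

The sampling error therefore has mean square at most $CEz^2/n$. The score has finite variance under C1, so C2 follows.

For stratified simple random sampling without replacement, the sum in (5.1) equals $2(1-\pi_i)/\pi_i$. It is thus enough that every stratum sampling fraction be at least a fixed positive multiple of $n/N$.

### 5.2 The $L_\gamma$ and SCAD penalties

By Taylor's formula, C3 holds with $A=1$ if $\phi_\lambda''\to0$ uniformly near the points $|\beta_{0j}|$, $j\in s_0$. When $\alpha_n\to0$, neighbourhoods of radius $\alpha_n^{1/2}$ suffice.

For the $L_\gamma$ penalty $\phi_\lambda(t)=\lambda t^\gamma$ with $0<\gamma<1$, let $\lambda\to0$ at any rate. The first two derivatives are $O(\lambda)$ near the nonzero coefficients, so $\varphi_\lambda\to0$ and C3 holds. Condition C4 holds with $\sigma_n=1$ and $\rho_n=\lambda^{1/(1-\gamma)}$.

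The SCAD penalty of Fan and Li (2001) equals $\lambda t$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$ for a fixed $a>2$. If $\lambda\to0$, then eventually $\varphi_\lambda=0$ and C3 holds with $\kappa_n=0$. If also $\sqrt n\lambda\to\infty$, then C4 holds with $\sigma_n=\rho_n=\lambda$.

These are exactly the ranges of $\lambda$ stated by Xu, Chen and Mantel.

### 5.3 The need for the penalty conditions

Both examples below use simple random sampling, so that $w_i=1$ and the sampled pairs are independent under the joint randomization. Conditions C1 and C2 hold in both.

*Condition C3 cannot be omitted.* Take $X\equiv1$, $Y\sim N(1,1)$ and $\lambda=n^{-1/4}$. Let $\phi_\lambda'$ be continuous and nonincreasing, equal to $\lambda$ on $[0,1-2/n]$ and to zero on $[1-1/n,\infty)$. Then $\varphi_\lambda=0$ and C4 holds. A positive local maximizer solves $\beta=\bar y-\phi_\lambda'(\beta)$. On the event $\bar y\le1-2/n$, whose probability tends to $1/2$, this forces $\beta=\bar y-\lambda$. Every local maximizer is then at least $n^{-1/4}$ from the truth, and the rate in Theorem 1 fails.

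*Condition C4 is necessary for smooth penalties if the covariates may be arbitrarily correlated.* Take $\beta_0=(\beta_{01},0)$ with $\beta_{01}>0$. Consider nondecreasing penalties with $\varphi_\lambda\to0$ and $\phi_\lambda''\to0$ uniformly near $\beta_{01}$. Let $X=(1,K+Z)^T$ and $Y=\beta_{01}+\varepsilon$, where $Z$ and $\varepsilon$ are independent standard normal variables. Suppose that the conclusion of Theorem 1 holds for every constant $K>0$.

At the local maximizer $(\hat\beta_1,0)$, stationarity in the first coordinate gives

$$\bar y-\hat\beta_1=\phi'_\lambda(\hat\beta_1)=\varphi_\lambda+o_p(\alpha_n).$$

A small increase in the second coordinate cannot increase $Q_n$. Hence $m_n=\liminf_{t\downarrow0}\phi_\lambda(t)/t$ satisfies, with probability tending to one,

$$m_n\ge\frac1n\sum_{i\in d}(K+Z_i)(y_i-\hat\beta_1)=n^{-1/2}T_n+K\varphi_\lambda+o_p(\alpha_n),$$

where $T_n=n^{-1/2}\sum_{i\in d} Z_i(y_i-\bar y)$ is asymptotically standard normal. The event $T_n>K$ has positive limiting probability and $m_n$ is nonrandom, so $m_n\ge(K-1)\alpha_n$ for large $n$. As $K$ is arbitrary, $m_n/\alpha_n\to\infty$. This gives C4 with $\sigma_n=\min(m_n/2,1)$.

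## 6 Concluding remarks

Under C1-C4, the consistency of PPL-BIC rests on two elementary bounds for the pseudo-log-likelihood, one on its values and one on its gradient. The design enters only through the unbiasedness identity (2.2), the weighted mean of the score, and the weighted mean of one bounded matrix. The penalty need not be concave, the covariates need not be bounded, and the sampling fraction need not stay away from one.

Like the original result, Theorem 1 asserts the existence of a good local maximizer. It does not say that this maximizer is global or that a given algorithm finds it. Theorem 2 applies to any list of candidates, including the full list used in best-subset selection.

## Appendix

Decrease $\delta$ in C1, if necessary, so that $\delta\le|\beta_{0j}|$ for all $j\in s_0$. By C1 there is a constant $L$ such that $E\{b''(X^T\beta)|X|^2\}\le L$ for $|\beta-\beta_0|\le\delta$. Write $\theta=X^T\beta_0$ and

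$$F(h)=\frac{l_n(\beta_0+h)-l_n(\beta_0)}{n},\qquad U_n=|\nabla F(0)| .$$

The function $F$ is concave, $F(0)=0$, and for $|h|\le\delta$,

$$\nabla F(h)=\mathbb P_n\big[\{Y-b'(\theta+X^Th)\}X\big].$$

The score has mean zero and covariance $I(\beta_0)$, so its population mean is $O_p(N^{-1/2})$ by Chebyshev's inequality. Condition C2 then gives $U_n=O_p(n^{-1/2})$.

### A.1 Two bounds

**Lemma 1** *Suppose that C1 and C2 hold.*

*(a) There is a constant $c>0$ such that, with probability tending to one,*

$$F(h)\le|h|\{U_n-c\min(|h|,\delta)\}\qquad\text{for all }h\in\mathbb R^p. \tag{A.1}$$

*(b) For any nonrandom $r_n\in(0,\delta]$, we have $\max_{|h|\le r_n}|\nabla F(h)|=O_p(n^{-1/2}+r_n)$.*

**Proof.** (a) Define the almost surely positive variable

$$v=\min\Big\{(1+|X|^2)^{-1},\ \min_{|h|\le\delta}b''(\theta+X^Th)\Big\}.$$

The matrix $vXX^T$ is bounded. Its expectation is positive definite, because nonsingularity of $I(\beta_0)$ implies $P(X^Th\ne0)>0$ for each $h\neq0$. Choose $c>0$ with $E\{v(X^Th)^2\}\ge3c|h|^2$ for all $h$.

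By C2 and Chebyshev's inequality, with probability tending to one every entry of $\mathbb P_n(vXX^T)$ is within $c$ of the corresponding entry of $E(vXX^T)$. On this event, for $|h|\le\delta$ and $0\le t\le1$,

$$\frac{d^2}{dt^2}F(th)=-\mathbb P_n\{b''(\theta+tX^Th)(X^Th)^2\}\le-\mathbb P_n\{v(X^Th)^2\}\le-2c|h|^2 .$$

Integrating twice gives $F(h)\le U_n|h|-c|h|^2$. For $|h|>\delta$, concavity gives

$$F(h)\le\frac{|h|}{\delta}F\Big(\frac{\delta h}{|h|}\Big)\le|h|(U_n-c\delta).$$

(b) If $|h|\le r_n$, then $|X^Th|\le r_n\max_j|X_j|$. Since $b''>0$,

$$|X|\,\big|b'(\theta+X^Th)-b'(\theta)\big|\le D_n:=|X|\sum_{j=1}^p\int_{-r_n}^{r_n}|X_j|\,b''(\theta+tX_j)\,dt .$$

Indeed, the term with the largest $|X_j|$ already bounds the left side. The variable $D_n$ does not involve $h$, so $\max_{|h|\le r_n}|\nabla F(h)|\le U_n+\mathbb P_nD_n$. By (2.2) and Tonelli's theorem, $E(\mathbb P_nD_n)=ED_n\le2pLr_n$. Markov's inequality completes the proof. $\square$

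### A.2 Proof of Theorem 1

Put $r_n=\min\{\delta,\delta_n,(\alpha_n\sigma_n)^{1/2}\}$. Since $\alpha_n\to0$, conditions C3 and C4 give $\alpha_n=o(r_n)$ and $r_n=o(\sigma_n)$. Let $\hat h$ maximize the upper semicontinuous function $G(h)=Q_n(\beta_0+h)/n$ over the compact slab

$$B_n=\{h:\ |h|\le r_n,\ |h^{(2)}|\le\rho_n\},$$

and set $\hat\beta_\lambda=\beta_0+\hat h$. The bounds below hold for all maximizers simultaneously, so ties do not matter.

*Comparison with $0$.* The penalties on the last $p-q$ coordinates are nonnegative and vanish at zero. On the event (A.1), condition C3 therefore gives

$$0\le G(\hat h)-G(0)\le(U_n+A\alpha_n)|\hat h|-(c-\kappa_n)|\hat h|^2 .$$

Once $\kappa_n\le c/2$, this yields $|\hat h|\le2(U_n+A\alpha_n)/c$. Hence $\|\hat h\|\le|\hat h|=O_p(\alpha_n)$.

*Comparison with $(\hat h^{(1)},0)$.* This point also lies in the convex set $B_n$. Let $V_n=\max_{|h|\le r_n}|\nabla F(h)|$. The mean value theorem and C4 give

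$$0\le G(\hat h)-G(\hat h^{(1)},0)\le(V_n-\sigma_n)\,|\hat h^{(2)}| .$$

By Lemma 1(b), $V_n=o_p(\sigma_n)$. Hence $P\{\hat h^{(2)}=0\}\to1$.

With probability tending to one we now have $|\hat h|<r_n$ and $|\hat h^{(2)}|=0<\rho_n$. Then $\hat h$ is an interior point of $B_n$ in $\mathbb R^p$, so $\hat\beta_\lambda$ is a local maximizer of $Q_n$. $\square$

### A.3 Proof of Theorem 2

With probability tending to one, (A.1) holds and $U_n\le c\delta/2$. On this event,

$$F(h)\le\frac{U_n^2}{4c}\quad\text{for all }h,\qquad F(h)\le-\frac{c\delta^2}{2}\quad\text{for }|h|\ge\delta. \tag{A.2}$$

Also $\mathrm{BIC}_n(s_0)\le-2l_n(\beta_0)+q\log n$, because $\beta_0$ belongs to the model $s_0$.

If $s\supsetneq s_0$, then $\tau(s)\ge q+1$, and the first bound in (A.2) gives

$$\mathrm{BIC}_n(s)-\mathrm{BIC}_n(s_0)\ge\log n-\frac{nU_n^2}{2c}.$$

If $s\not\supseteq s_0$, every $\beta$ supported on $s$ has $|\beta-\beta_0|\ge\delta$, and the second bound gives

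$$\mathrm{BIC}_n(s)-\mathrm{BIC}_n(s_0)\ge c\delta^2n-q\log n .$$

Neither lower bound depends on $s$. Since $nU_n^2=O_p(1)$, both tend to $+\infty$ in probability. $\square$
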